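# A Direct Proof of the Polar Set Formulation for Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Target cuts are generated from a decision diagram by optimizing over a linear formulation of the polar set of the points it represents. We give a direct proof that this formulation, due to Tjandraatmadja and van Hoeve, is exact. The proof writes the node variables in closed form as classical longest-path potentials, and needs no recursion, variable elimination, or duality. It covers binary and multivalued diagrams, long arcs, and arbitrary translations at once. We also shorten the proof of their theorem that a standard decomposition of an optimal extreme dual flow yields affinely independent points on the cut.

## 1 Introduction

A decision diagram can encode exponentially many integer points as the paths of a small graph. To derive cutting planes from it, one needs an equally small description of the inequalities valid for those points. The main theorem of Tjandraatmadja and van Hoeve (2019) supplies one: the polar set of the points is the projection of a polyhedron with one inequality per arc. Optimizing over this polyhedron produces the target cuts of Buchheim et al. (2008). Cooper and Castro (2026) recently adapted the method to binary polynomial optimization.

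In this paper we derive the theorem from one observation: an arc followed by a path to the terminal is again a path to the terminal. A single argument proves Theorems 2, 3, 7, and 8 and Corollary 3 of Tjandraatmadja and van Hoeve, including the variants with long arcs. We refer to their results by the numbering of the preprint.

Several proofs are already available. Tjandraatmadja and van Hoeve define the node variables recursively from the root. The recursion leaves the constraints at the terminal unverified, so they introduce an auxiliary terminal value and unwind the recursion to find a path attaining it. Their second proof removes the nodes one at a time by Fourier–Motzkin elimination. Kurokawa et al. (2022, Theorem 1) prove a closely related statement for compressed systems of linear constraints, again by a recursion that is traced back to a path. Cut generating programs can also be obtained by dualizing the flow model of Behle (2007), as in Davarnia and van Hoeve (2021). That route relies on both flow decomposition and linear programming duality.

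Our proof shares the easy inclusion with the two recursive proofs. For the other inclusion, it defines each node variable directly as a maximum over paths, so there is no recursion to set up or unwind. This device is classical and we claim no novelty for it. It is the value function of dynamic programming (Bellman 1958), and it underlies the textbook proof of the theorem of Gallai (1958) on potentials; see Schrijver (2003, Section 8.2). We do not invoke Gallai's theorem, which would require adding a return arc, examining the resulting cycles, and readjusting the root value. Since the earlier proofs are already short, the saving for the main theorem is modest. It is larger for the companion theorem on face certificates, where one perturbation argument replaces two propositions and two lemmas.

Section 2 fixes notation, and Section 3 proves the main theorem. The later sections are not needed for that proof. Section 4 deduces that the cuts define facets in the full-dimensional case, Section 5 treats face certificates, and Section 6 spells out the multivalued cases. Section 7 concludes.

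## 2 Decision Diagrams

A *decision diagram* is a finite directed acyclic multigraph $B=(V,A)$ with a root $s$ and a terminal $t\neq s$, in which every node lies on an $s$–$t$ path. In particular, no arc enters $s$. Each arc $a$ carries a label $\ell_a\in\mathbb R^n$, and the label of a path $p$ is $x^p=\sum_{a\in p}\ell_a$. The diagram *represents* the set $S$ of labels of its $s$–$t$ paths.

Binary decision diagrams (BDDs) fit this definition. A 0-arc has label $0$, and a 1-arc of layer $k$ has as its label the unit vector $e_k$. A long arc assigning $x_k=d_k,\dots,x_{k+r}=d_{k+r}$ has label $d_ke_k+\dots+d_{k+r}e_{k+r}$. The label of an $s$–$t$ path is then the binary point that the path encodes.

For a node $i$, let $S_i$ be the set of labels of the $i$–$t$ paths. This set is finite and nonempty, with $S_s=S$ and $S_t=\{0\}$. Placing an arc in front of a path shows that

$$
\ell_a+S_j\subseteq S_i\qquad\text{for every arc } a=(i,j). \tag{1}
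$$

## 3 Decision Diagrams and Polar Sets

Fix any $\omega\in\mathbb R^n$. The polar set of $S-\omega$ is

$$
(S-\omega)^\circ=\{u\in\mathbb R^n:\ u^\top x\le 1+u^\top\omega\ \ \forall x\in S\}.
$$

The formulation of Tjandraatmadja and van Hoeve adds a variable $v_i$ for each node, which we read as an upper bound for the function $y\mapsto u^\top y$ on $S_i$:

$$
\begin{aligned}
P^*_\omega(B)=\{(u,v)\in\mathbb R^n\times\mathbb R^V:\ \ & v_j\le v_i-u^\top\ell_a\quad \forall a=(i,j)\in A,\\
& v_s=1+u^\top\omega,\quad v_t=0\}.
\end{aligned}
$$

We write $\operatorname{proj}_u$ for projection onto the $u$ variables.

**Theorem 1** (Tjandraatmadja and van Hoeve 2019)**.** *For every decision diagram $B$ representing $S$ and every $\omega\in\mathbb R^n$,*

$$
\operatorname{proj}_u(P^*_\omega(B))=(S-\omega)^\circ .
$$

*Proof.* ($\subseteq$) Let $(u,v)\in P^*_\omega(B)$ and $x\in S$. Adding the arc constraints along an $s$–$t$ path with label $x$ gives $u^\top x\le v_s-v_t=1+u^\top\omega$.

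($\supseteq$) Given $u\in(S-\omega)^\circ$, set

$$
v_s=1+u^\top\omega,\qquad v_i=\max_{y\in S_i}u^\top y\quad(i\ne s).
$$

Then $v_t=0$, and $u^\top y\le v_i$ for every node $i$ and every $y\in S_i$; for $i=s$ this is the assumption on $u$. For an arc $a=(i,j)$, inclusion (1) therefore gives $u^\top\ell_a+u^\top y\le v_i$ for all $y\in S_j$. Since $j\neq s$, maximizing over $y$ yields $u^\top\ell_a+v_j\le v_i$. □

With the BDD labels of Section 2, the arc constraints read $v_j\le v_i$ for a 0-arc and $v_j\le v_i-u_k$ for a 1-arc of layer $k$. We thus obtain Theorem 3 of the original paper, its Theorem 2 (the case $\omega=0$), and their versions with long arcs.

Unlike the recursive proofs, this argument never orders the nodes. It even applies to infinite or cyclic graphs, provided that no arc enters $s$, no arc leaves $t$, and every node lies on a finite $s$–$t$ walk. One replaces paths by finite walks and maxima by suprema. The suprema are finite, because $z+S_i\subseteq S$ for the label $z$ of any $s$–$i$ walk, and $u^\top x$ is bounded above on $S$.

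## 4 Target Cut Generation

We return to the finite acyclic diagrams of Section 2. To separate a point $\bar x\in\mathbb R^n$ from $\operatorname{conv}(S)$, one solves

$$
\max\{u^\top(\bar x-\omega):\ (u,v)\in P^*_\omega(B)\}. \tag{P}
$$

The passage from Theorem 1 to facets is the usual polarity argument (Buchheim et al. 2008), which we include for completeness. It uses two elementary facts (Schrijver 1986). A point outside a polytope can be strictly separated from it by a hyperplane. An extreme point of a polyhedron in $\mathbb R^n$ satisfies $n$ linearly independent constraints with equality.

**Corollary 1.** *Suppose that $\operatorname{conv}(S)$ is full-dimensional and has $\omega$ in its interior. Then (P) has an optimal solution, and its value exceeds $1$ if and only if $\bar x\notin\operatorname{conv}(S)$. In that case, if $(u^*,v^*)$ is optimal and $u^*$ is an extreme point of $(S-\omega)^\circ$, then $u^{*\top}(x-\omega)\le1$ cuts off $\bar x$ and defines a facet of $\operatorname{conv}(S)$.*

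*Proof.* By Theorem 1, (P) optimizes over the polyhedron $Q=(S-\omega)^\circ$, which contains $0$. Every $u\in Q$ satisfies $u^\top(x-\omega)\le1$ on $\operatorname{conv}(S)$, and hence on a fixed ball around $\omega$. So $Q$ is bounded, the optimum is attained, and its value is at most $1$ when $\bar x\in\operatorname{conv}(S)$.

If $\bar x\notin\operatorname{conv}(S)$, take an inequality $c^\top x\le d$ that is valid for $S$ and violated by $\bar x$. Since $\omega$ is interior, $d>c^\top\omega$. Then $c/(d-c^\top\omega)$ lies in $Q$ and has value greater than $1$.

Finally, for an extreme point $u^*$ of $Q$ there are $n$ points $x\in S$ with $u^{*\top}(x-\omega)=1$ whose translates $x-\omega$ are linearly independent. These points are affinely independent, so the inequality defines a facet. □

As in Section 5.4 of the original paper, an extreme $u^*$ is obtained by taking the lexicographically largest optimal $u$. Indeed, if that vector were the midpoint of two distinct points of $Q$, both would be optimal and one would be lexicographically larger.

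## 5 Face Certificates

Theorem 5 of Tjandraatmadja and van Hoeve extracts affinely independent points on the cut from the dual of (P). Their proof transfers extreme points among three polyhedra. We keep their observation about bottleneck arcs but work only in the dual feasible region. In this section $\omega$ is again arbitrary; their statement is the case $\omega=0$.

For $f\in\mathbb R^A$, let $\operatorname{val}(f)$ be the sum of $f_a$ over the arcs leaving $s$, and define the linear map

$$
T(f)=\sum_{a\in A}f_a\ell_a-\operatorname{val}(f)\,\omega .
$$

Call $f$ *balanced* if inflow equals outflow at every node other than $s$ and $t$. The incidence vector $\chi^p$ of an $s$–$t$ path is balanced and satisfies $T(\chi^p)=x^p-\omega$. After substituting for $v_s$ and $v_t$, the dual of (P) is

$$
\min\{\operatorname{val}(f):\ f\text{ balanced},\ T(f)=\bar x-\omega,\ f\ge0\}. \tag{D}
$$

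We use complementary slackness (Schrijver 1986): in an optimal primal-dual pair, the constraint of each arc with positive flow holds with equality.

A *standard flow decomposition* repeats the following step until the flow has value zero. It picks an $s$–$t$ path with positive remaining flow on every arc, and subtracts the smallest of these amounts along the path. Each chosen path thus has a *bottleneck arc*, which is emptied and belongs to no later path.

**Theorem 2** (Tjandraatmadja and van Hoeve 2019)**.** *Let $(u^*,v^*)$ be optimal for (P), and let $f^*$ be an optimal extreme point of (D). If a standard flow decomposition of $f^*$ picks the paths $p_1,\dots,p_k$, then $x^{p_1},\dots,x^{p_k}$ are affinely independent points of $S$ satisfying $u^{*\top}(x-\omega)=1$.*

*Proof.* Each $p_h$ uses only arcs with $f^*_a>0$. Their constraints are tight, and adding them gives $u^{*\top}(x^{p_h}-\omega)=1$.

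Suppose that $\sum_h\mu_h(x^{p_h}-\omega)=0$ with $\mu\ne0$, and put $g=\sum_h\mu_h\chi^{p_h}$. If $h$ is the first index with $\mu_h\neq0$, then $g$ equals $\mu_h$ on the bottleneck arc of $p_h$, so $g\ne0$. Moreover, $g$ is balanced, satisfies $T(g)=0$, and vanishes wherever $f^*$ does. Hence both $f^*\pm\varepsilon g$ are feasible for (D) for small $\varepsilon>0$, contradicting the extremality of $f^*$. So the vectors $x^{p_h}-\omega$ are linearly independent, and the points $x^{p_h}$ are affinely independent. □

These points form what the original paper calls a $k$-face certificate. They show that the face defined by the cut has dimension at least $k-1$. (The discussion accompanying the original theorem gives this bound as $k$; the theorem itself is unaffected.)

## 6 Multivalued Decision Diagrams

Since the labels above are arbitrary vectors, multivalued diagrams need no further argument. Give the label $d\,e_k$ to an arc that assigns $x_k=d$, and give a long arc the sum of the labels of its assignments. The constraint of an ordinary arc becomes $v_j\le v_i-d\,u_k$, and Theorem 1 yields Theorems 7 and 8 of the original paper.

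The same diagram can serve a binary model with an indicator variable $y_{kd}$ for each assignment $x_k=d$. For this, label the arc instead by the unit vector $e_{kd}$. The represented set is now the binary encoding of the original one, and the arc constraint becomes $v_j\le v_i-u_{kd}$. Theorem 1 with $\omega=0$ is then Corollary 3 of the original paper.

## 7 Conclusion

Each arc constraint of the polar set formulation is the inclusion $\ell_a+S_j\subseteq S_i$, measured in the direction $u$. Choosing the node variables accordingly proves that the formulation is exact, for all labels and translations, without a recursive construction. Face certificates have a similarly direct explanation: a linear dependence among the translated points of a standard decomposition would perturb an extreme dual flow in two opposite directions.
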